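# Dimension Collapse of Tangent Repulsion on Ellipsoidal Conformal Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconformity flows sample the boundary of a conformal prediction set, and tangent repulsion has been proposed to spread the samples over that boundary. We determine how far this can succeed for quadratic scores. With small steps and almost any initialization, the samples converge into the span of the leading principal axes. The number of axes obeys an explicit bound that does not depend on the number of samples. For the Brownian bridge spectrum, at most six axes survive in every output dimension $d$. For a geometric spectrum with fixed condition number $K>1$, the number is $(1+o(1))\sqrt{2d/\log K}$, given many more than $\sqrt d$ samples and vanishing regularization. For the corresponding Gaussian target, running repulsion to convergence raises the squared Wasserstein error of the ideal conformal predictive distribution from $O(1)$ to order $d$, although calibration is unchanged. On this spectrum, no radial force of bounded steepness has stable configurations spanning more than $O(\sqrt d)$ dimensions. We also bound the dimension of large-sample limits on general smooth convex boundaries.

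## 1 Introduction

A conformal prediction set is a sublevel set of a nonconformity score (Vovk et al., 2005). When the output is a field or a trajectory, such a set is most easily examined through samples. Harris (2026) obtains them by moving base points along the score gradient to the boundary. Mixing over confidence levels then gives a calibrated conformal predictive distribution (CPD).

The gradient flow reaches only those parts of the boundary to which the base points lead. To reach the rest, Harris (2026, Algorithm 2) lets the samples repel one another along the boundary. He reports a several-fold increase in nearest-neighbor distances for the $\ell_2$ score, whose boundary is a sphere, and lists the lack of a full exploration guarantee as his first limitation. Several of his other scores have ellipsoidal boundaries. It is natural to ask how much of an ellipsoid the algorithm can explore.

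Tangent repulsion optimizes a regularized logarithmic energy, so the closest earlier work is in potential theory. On a sphere in $\mathbb R^d$, no local minimizer of the logarithmic energy with at least $d+2$ points lies in a proper subspace (Dragnev and Musin, 2019). On other sets, optimal measures can avoid parts of the boundary (Björck, 1956; Hardin et al., 2007). Riesz equilibrium measures on ellipsoids are explicit for exponents $s\ge d-2$ (see Mora et al., 2025), which is far from the logarithmic case $s=0$ when $d$ is large. The dimension of optimal measures has been studied for attractive-repulsive interactions (Balagué et al., 2013), radial external fields (Chafaï et al., 2024), anisotropic kernels (Frank et al., 2025), and constraint sets such as polytopes (arXiv:2612.49974). We know of no earlier result that determines the span of finite, locally optimal configurations on a high-dimensional ellipsoid.

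We show that this span is governed by a water-filling rule. Every stable configuration has a threshold such that all longer axes are used and all shorter axes have coordinates exactly zero. We bound the threshold from both sides. For the algorithm's force with small regularization and enough samples, the bounds match, including the constant, when the leading axes vary slowly.

These bounds limit what any adjustment of the force can achieve. On a geometric spectrum, a force decaying like distance$^{1-\beta}$ explores order $\min\{d,\sqrt{\beta d}\}$ dimensions, given enough samples and small regularization. Full exploration therefore needs an exponent proportional to $d$. The collapse is already severe at practical sizes. For Harris's Sobolev score on a $64\times64$ grid, at most 45 of the 4096 Fourier modes survive (Section 4).

## 2 Background

Fix a test input, and translate the output space $\mathbb R^d$, $d\ge2$, so that the score is minimized at the origin. We write $|\cdot|$ for the Euclidean norm.

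### 2.1 Conformal Boundaries

We call a score *quadratic* if it is a smooth function, with positive derivative, of $y^\top\Sigma^{-1}y$ for $y\neq0$, where $\Sigma\succ0$. The Gaussian, Student-$t$ and Sobolev scores of Harris (2026) have this form. Each conformal boundary is then an ellipsoid
$$
M=\{y:y^\top Ay=1\},\qquad A\propto\Sigma^{-1}.
$$
Let $0<a_1\le\dots\le a_d$ be the eigenvalues of $A$, with orthonormal eigenvectors $e_1,\dots,e_d$. Thus $e_1$ is the longest axis. The ratios $a_k/a_m$ do not depend on the confidence level.

The nonconformity flow moves $y\ne0$ along the curve $e^{tA}y$ to the unique point $\Pi(y)$ where that curve meets $M$. By the implicit function theorem, $\Pi$ is a smooth submersion, and it is the identity on $M$.

### 2.2 Tangent Repulsion

Let $y_1,\dots,y_N\in M$, with $N\ge2$, and write $z_{ij}=y_i-y_j$. A positive $C^1$ profile $w$ defines the forces
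$$
R_i=\sum_{j\ne i}w_{ij}z_{ij},\qquad w_{ij}=w(|z_{ij}|^2).
$$
Let $v_i$ be the component of $R_i$ tangent to $M$. Tangent repulsion repeats the update
$$
y_i\leftarrow\Pi(y_i+\delta v_i),\qquad i=1,\dots,N. \tag{1}
$$
Harris uses the *logarithmic profile* $w(t)=1/(t+\epsilon)$. We measure its regularization by $\eta=\epsilon a_1$, the ratio of $\epsilon$ to the squared longest semi-axis.

A profile has *steepness at most* $\beta$ if $-2tw'(t)\le\beta w(t)$ for all $t>0$. The profile $(t+\epsilon)^{-\beta/2}$ has this property, so the logarithmic profile has steepness at most 2. Profiles singular at zero are allowed when the points are distinct.

The update (1) is gradient ascent on $M^N$ for
$$
\mathcal E=\tfrac12\sum_{i<j}W(|z_{ij}|^2),\qquad W'=w.
$$
A configuration is *stable* if the gradient of $\mathcal E$ on $M^N$ vanishes and its Hessian is negative semidefinite. Every local maximizer is stable. The *rank* of a configuration is $r=\dim\operatorname{span}(y_1,\dots,y_N)$.

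## 3 Results

### 3.1 Collapse onto the leading axes

**Water filling.** Define
$$
H(m)=\sum_{k=2}^m\Big(1-\frac{a_k}{a_m}\Big),\qquad 1\le m\le d.
$$
This is the amount needed to raise $a_2,\dots,a_m$ to the level $a_m$, measured in units of that level. It is nondecreasing in $m$, and $H(m+1)=H(m)$ whenever $a_{m+1}=a_m$.

**Proposition 3.1 (Collapse).** *Let the profile have steepness at most $\beta$, where $\beta\ge2$. A stable configuration of rank $r$ spans $e_1,\dots,e_r$, for a suitable choice of basis within repeated eigenspaces, and*
$$
H(r)\le 4\beta/3.
$$
*Hence, for every $N$, all stable configurations lie in*
$$
V_*=\operatorname{span}(e_1,\dots,e_{r_*}),\qquad r_*=\max\{m:H(m)\le4\beta/3\}.
$$

The proof is in Appendix B.1. For the logarithmic profile the threshold is $8/3$, whatever the value of $\epsilon$. The subspace $V_*$ is the same at all confidence levels. On a sphere $H$ vanishes, so an isotropic experiment cannot reveal the obstruction.

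**Convergence.** The algorithm does reach stable configurations, even when it starts from samples that cover the boundary well.

**Proposition 3.2 (Convergence).** *Use the logarithmic profile with $\epsilon>0$. There is $\delta_0=\delta_0(A,N,\epsilon)>0$ such that, for each $0<\delta<\delta_0$, the iteration (1) converges from every initial configuration. For almost every initial configuration the limit is stable, and so all its points lie in $V_*$.*

The proof is in Appendix B.2. Since $\Pi$ is a submersion, collapse has probability one whenever the base samples have a joint density.

**Sharpness.** When the leading axes have similar lengths, the correct water-filling constant is 1.

**Proposition 3.3 (Sharp rank).** *Use the logarithmic profile with $\epsilon\ge0$. Let a stable configuration have rank $r<d$, and put $\bar\rho=1-a_1/a_{r+1}$. Then, for a universal constant $C$,*
$$
H(r)\le1+C\bar\rho+\eta,\qquad
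H(r+1)\ge1-2\bar\rho-\frac\eta2-\frac r{N-1}.
$$

The proof is in Appendix B.3. Both inequalities hold for every stable configuration. When the error terms are small, the initialization therefore has little influence on the explored subspace.

### 3.2 Other forces and other scores

**Steeper forces.** Proposition 3.1 permits a larger rank when the force is steeper. Power-law forces realize such a gain.

**Proposition 3.4 (Steepness).** *Let $w(t)=(t+\epsilon)^{-\beta/2}$, with $\beta\ge2$ and $0<\eta\le(a_1/a_d)^2$. For $N\ge N_0(d,\eta)$, every stable configuration has either $r=d$ or*
$$
r\,(1-a_1/a_{r+1})\ge\beta/16.
$$

The proof is in Appendix B.4. Together, these results give matching rates.

**Corollary 3.5 (Geometric spectrum).** *Fix $K>1$ and let $a_k=a_1K^{(k-1)/(d-1)}$.*

1. *Use the logarithmic profile. If $d\to\infty$, $N/\sqrt d\to\infty$ and $\eta\to0$, then, uniformly over stable configurations,*
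$$
r=(1+o(1))\sqrt{2d/\log K}.
$$
2. *For any $N$ and any profile of steepness at most $\beta$, where $\beta\ge2$, stable configurations have $r\le C_K\min\{d,\sqrt{\beta d}\}$.*
3. *Under the assumptions of Proposition 3.4, they also have $r\ge c_K\min\{d,\sqrt{\beta d}\}$, where $c_K>0$.*

The proof is in Appendix B.5. Even if the longest and shortest axes differ by only one percent, the logarithmic force explores a vanishing fraction of the directions as $d$ grows.

**Convex scores.** A general boundary has no principal axes, but its principal curvatures play a similar role. Stability is defined as before.

**Proposition 3.6 (Convex boundaries).** *Let $d\ge4$, and let $M$ be the $C^2$ boundary of a convex body, with principal curvatures $0\le\kappa_1\le\dots\le\kappa_{d-1}$. Use the logarithmic profile with fixed $\epsilon>0$. Let $\nu$ be a weak limit of empirical measures of stable configurations as $N\to\infty$. Near each of its points $y$, the support of $\nu$ lies in a $C^1$ submanifold of dimension at most*
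$$
m(y)=\max\Big\{m\le d-1:\ \sum_{k\le m}\big(\kappa_m(y)-\kappa_k(y)\big)\le2\kappa_m(y)\Big\}.
$$

The proof is in Appendix B.6. For example, suppose $M$ is a regular level set of a convex score $S$ with $A\preceq\nabla^2S\preceq cA$ on $M$, where $a_k=k^2$. Eigenvalue interlacing gives $k^2\le|\nabla S|\kappa_k\le c(k+1)^2$. If $m=m(y)\ge3$, then $3(\kappa_m-\kappa_3)\le2\kappa_m$, so $m^2\le48c$. The support thus has Hausdorff dimension less than $7\sqrt c$ for every $d\ge4$.

### 3.3 Forecast skill after repulsion

A *repelled CPD* draws a confidence level and returns a point of a possibly random stable configuration on that boundary, for the logarithmic profile. It remains calibrated, because the calibration result of Harris (2026) holds for arbitrary boundary measures.

**Corollary 3.7 (Forecast error).** *Let $P=N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$, and use the score $|\Sigma^{-1/2}y|$. Let $Q_0$ be the CPD without repulsion, with base measure $P$, uniform mixing, and population quantiles as thresholds. Let $Q$ be any repelled CPD. Then*
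$$
W_2^2(P,Q_0)\le2\sigma_1^2,\qquad W_2^2(P,Q)\ge\sum_{k>r_*}\sigma_k^2.
$$
*For a geometric spectrum with fixed $K>1$, the lower bound equals $(1-O_K(d^{-1/2}))\operatorname{tr}\Sigma$.*

The proof is in Appendix B.5. The point forecast at the mean has squared error $\operatorname{tr}\Sigma$. In this example, converged repulsion removes asymptotically all of the CPD's Wasserstein advantage over a point forecast.

## 4 Numerical Examples

Table 1 evaluates Proposition 3.1 for the logarithmic profile. The entries are values of the finite sum $H$, so they apply to every $N$ and $\epsilon$.

**Table 1.** Upper bounds on the number of explored dimensions.

| Score | Spectrum, up to scale | $d$ | $r_*$ | $H(r_*)$ | $H(r_*+1)$ |
|---|---|---|---|---|---|
| $\ell_2$ | $1$ | any | $d$ | 0 | n/a |
| Anisotropic likelihood | $e^{(k-1)/33}$ | 100 | 15 | 2.42 | 2.76 |
| Sobolev, $64\times64$ | $1+4\sin^2\frac{\pi j}{64}+4\sin^2\frac{\pi l}{64}$ | 4096 | 45 | 2.14 | 3.15 |
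| Brownian bridge likelihood | $k^2$ | $\ge7$ | 6 | 2.50 | 3.16 |

The second row is the anisotropic task of Harris (2026), with the likelihood score set to the true noise scales. The third row is his Sobolev score. There, every sample in a stable configuration is a trigonometric polynomial with frequencies $j^2+l^2\le13$. Any finer spatial structure in the base samples is erased in the limit.

## 5 Discussion

Tangent repulsion cannot be given a general guarantee of boundary exploration, even for quadratic scores. Points can move far apart by using only the longest axes, so nearest-neighbor distance does not detect the failure. The rank of the samples does. For quadratic scores, measuring distances after whitening turns the boundary into a sphere and removes this obstruction.

The analysis has three limitations. First, it concerns the limit of the iteration and gives no rate of collapse. It does not describe a run stopped after a few steps, or forecasts made without repulsion. Second, the sharp constant is proved only for the logarithmic profile, and we do not claim that the universal threshold $4\beta/3$ is optimal. Third, for non-quadratic scores we bound only the dimension of large-sample limits.

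## A Stability conditions

Fix a stable configuration on the ellipsoid. The Lagrange conditions give numbers $\lambda_i$ with $R_i=\lambda_iAy_i$. For all vectors $\xi_i\perp Ay_i$, the Hessian condition reads
$$
\sum_{i<j}\Big[w_{ij}|\xi_i-\xi_j|^2+2w'(|z_{ij}|^2)\big(z_{ij}\cdot(\xi_i-\xi_j)\big)^2\Big]\le\sum_i\lambda_i\,\xi_i^\top A\xi_i. \tag{2}
$$
The points do not all coincide. If they did, all $\lambda_i$ would vanish, and moving one point would violate (2). Since $z_{ij}\cdot Ay_i=\frac12z_{ij}^\top Az_{ij}$, we get
$$
\lambda_i|Ay_i|^2=\tfrac12\sum_{j\ne i}w_{ij}\,z_{ij}^\top Az_{ij}>0. \tag{3}
$$

**The water level.** Put $\Lambda=\operatorname{diag}(\lambda_i)$ and $D_i=\sum_{j\ne i}w_{ij}$. Let $L$ be the graph Laplacian, with diagonal entries $D_i$ and off-diagonal entries $-w_{ij}$. Let $\theta>0$ be the largest eigenvalue of $\Lambda^{-1}L$, with eigenvector $u$ normalized by $u^\top\Lambda u=1$. Then
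$$
L\preceq\theta\Lambda,\qquad D_i\le\theta\lambda_i,\qquad\sum_i\lambda_iu_i=0, \tag{4}
$$
where the last identity follows from $L\mathbf 1=0$.

Let $Y$ be the matrix with rows $y_i^\top$, and let $V$ be the span of the points. The Lagrange conditions say that $LY=\Lambda YA$. Hence $V^\perp=\ker Y$ is invariant under $A$, and so is $V$. Consider a unit eigenvector $e$ of $A$ with eigenvalue $a$.

- If $e\in V$, then $Ye\ne0$ and $L(Ye)=a\Lambda(Ye)$. Thus $a\le\theta$.
- If $e\in V^\perp$, then $\xi_i=u_ie$ is tangent and orthogonal to every $z_{ij}$. Then (2) gives $\theta\le a$.

We may therefore choose the eigenbasis so that
$$
V=\operatorname{span}(e_1,\dots,e_r),\qquad a_r\le\theta,\qquad\theta\le a_{r+1}\ \text{ if }r<d. \tag{5}
$$

**Normalization.** Replace $y$ by $cy$, $A$ by $A/c^2$, and $w(t)$ by $c^{-2}w(t/c^2)$. This divides $\theta$ by $c^2$. It preserves stability, steepness, the ratios $a_k/\theta$, the logarithmic form of the profile, and $\eta$. In the rest of this appendix, and in Appendices B.1 and B.3, we take $\theta=1$. Then (4) gives
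$$
\sum_{i<j}w_{ij}(u_i-u_j)^2=1,\qquad\sum_{i<j}w_{ij}(u_i^2+u_j^2)\le1,\qquad\sum_{i<j}w_{ij}(u_i+u_j)^2\le1. \tag{6}
$$
The third statement follows from the first two by the parallelogram identity.

**Summing the second variation.** We sum (2) over tangential projections of constant vectors. This device goes back to Lawson and Simons (1973), and McRae and Boumal (2024) use a similar averaging in landscape analysis. Here we weight the variations by the top eigenvector $u$.

Let $n_i=Ay_i/|Ay_i|\in V$. On $V$, define
$$
P_i=I-n_in_i^\top,\qquad B_{ij}=u_iP_i-u_jP_j.
$$
Let $\hat z_{ij}=z_{ij}/|z_{ij}|$, with $\hat z_{ij}=0$ if $z_{ij}=0$. Apply (2) to $\xi_i=u_iP_ie_k$ and sum over $k\le r$. The steepness bound and the inequality $\operatorname{tr}(P_iAP_i)\le a_2+\dots+a_r$ give
$$
\sum_{i<j}w_{ij}\Big(\|B_{ij}\|_F^2-\beta|B_{ij}\hat z_{ij}|^2\Big)\le a_2+\dots+a_r. \tag{7}
$$

## B Proofs

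### B.1 Proof of Proposition 3.1

The claim about the span is (5). Since $H(1)=0$, assume $r\ge2$.

**Step 1 (one pair).** Fix $i<j$, and write $B=B_{ij}$, $\Delta=u_i-u_j$ and $s=u_i+u_j$. Choose a plane in $V$ containing $n_i$ and $n_j$. On its orthogonal complement, $B=\Delta I$. On the plane, $P_i$ and $P_j$ are rank-one projections. By taking the trace and the nuclear norm, the two eigenvalues of $B$ on the plane satisfy
$$
\mu_1+\mu_2=\Delta,\qquad|\mu_1|+|\mu_2|\le|u_i|+|u_j|=\max(|\Delta|,|s|).
$$
Order them so that $|\mu_1|\ge|\mu_2|$, and put $b=\max(|\mu_1|,|\Delta|)$. Then $|B\hat z_{ij}|\le b$. We claim that
$$
2b^2-\mu_1^2-\mu_2^2\le\tfrac32\Delta^2+\tfrac16s^2,\qquad b^2\le\Delta^2+\tfrac13s^2. \tag{8}
$$
If $b=|\Delta|$, the first inequality follows from $\mu_1^2+\mu_2^2\ge\Delta^2/2$, and the second is immediate. Otherwise $b=|\mu_1|>|\Delta|$, which forces $|\mu_1|+|\mu_2|\le|s|$. In that case
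$$
\mu_1^2-\mu_2^2\le|\Delta||s|\le\tfrac32\Delta^2+\tfrac16s^2,\qquad
b^2\le\tfrac14(|\Delta|+|s|)^2\le\Delta^2+\tfrac13s^2.
$$
This proves (8). Since $\|B\|_F^2=(r-2)\Delta^2+\mu_1^2+\mu_2^2$ and $\beta\ge2$, it follows that
$$
\|B\|_F^2-\beta|B\hat z_{ij}|^2\ge\big(r-\tfrac32-\beta\big)\Delta^2-\big(\tfrac\beta3-\tfrac12\big)s^2.
$$

**Step 2 (all pairs).** Multiply by $w_{ij}$ and sum. By (6) and (7), we have $r-1-4\beta/3\le a_2+\dots+a_r$. Equivalently,
$$
\sum_{k=2}^r(1-a_k)\le4\beta/3. \tag{9}
$$
Since $a_r\le1$, the left side is at least $H(r)$.

Finally, if $r_*<d$, then $H(r_*+1)>H(r_*)$, so $a_{r_*+1}>a_{r_*}$. Thus $V_*$ does not depend on the choice of eigenbasis. ∎

### B.2 Proof of Proposition 3.2

We use two known results.

- *Łojasiewicz inequality.* Let $f$ be real analytic on a compact analytic Riemannian manifold, and let $f_0$ be a value of $f$. There are $c>0$ and $\gamma\in(0,1)$ such that $|\operatorname{grad}f|\ge c|f-f_0|^{1-\gamma}$ wherever $|f-f_0|$ is sufficiently small.
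- *Avoidance of unstable fixed points* (Lee et al., 2019). Let $\Psi$ be a $C^1$ self-map of a manifold with everywhere invertible differential. The points whose orbits converge to a fixed point at which $D\Psi$ has an eigenvalue of modulus greater than one form a null set.

**Step 1 (ascent).** Let $\Psi_\delta:M^N\to M^N$ be the map (1), and let $v=\operatorname{grad}\mathcal E$. Because $\Pi$ is smooth and fixes $M$,
$$
\Psi_\delta(\mathbf y)=\mathbf y+\delta v+O(\delta^2|v|^2)
$$
uniformly on $M^N$. Also $\Psi_\delta\to\mathrm{id}$ in $C^1$ as $\delta\to0$. For small $\delta$, the differential $D\Psi_\delta$ is therefore invertible everywhere, and
$$
|\Psi_\delta(\mathbf y)-\mathbf y|\le2\delta|v|,\qquad\mathcal E(\Psi_\delta(\mathbf y))-\mathcal E(\mathbf y)\ge\tfrac\delta2|v|^2.
$$

**Step 2 (convergence).** We follow Absil et al. (2005). Along an orbit $\mathbf y^t$, the analytic function $\mathcal E$ increases to a limit. Let $g_t$ be the gap to that limit. If some $g_t=0$, the orbit is constant from then on. Otherwise, for large $t$, concavity and the Łojasiewicz inequality give
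$$
g_t^\gamma-g_{t+1}^\gamma\ge\gamma g_t^{\gamma-1}\,\tfrac\delta2|v(\mathbf y^t)|^2\ge\tfrac{c\gamma\delta}2|v(\mathbf y^t)|.
$$
Hence $\sum_t|v(\mathbf y^t)|<\infty$, and the orbit converges to a critical point.

**Step 3 (stability).** At a critical point, $D\Psi_\delta=I+\delta\operatorname{Hess}\mathcal E$. If the point is not stable, this map has an eigenvalue greater than one. Such limits arise only from a null set of initial configurations. ∎

### B.3 Proof of Proposition 3.3

With $\theta=1$, put $\rho=1-a_1$ and $F=\sum_{k=1}^r(1-a_k)$. By (5),
$$
0\le\rho\le\bar\rho,\qquad H(r)\le F\le H(r+1)+\bar\rho.
$$
It therefore suffices to prove
$$
1-\rho-\frac\eta2-\frac r{N-1}\le F\le1+C\rho+\eta. \tag{10}
$$

**Step 1 (multipliers).** On $V$ we have $a_1I\preceq A\preceq I$. Thus $1\le|y_i|^2\le1/a_1$ and $a_1\le|Ay_i|^2\le1$. The logarithmic profile satisfies
$$
w_{ij}|z_{ij}|^2=1-\epsilon w_{ij}. \tag{11}
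$$
By (3), $a_1\lambda_i\le(N-1)/2$ and $\lambda_i\ge\frac{a_1}2(N-1-\epsilon D_i)$. Using $D_i\le\lambda_i$, we obtain
$$
\frac{N-1}{2/a_1+\epsilon}\le\lambda_i\le\frac{N-1}{2a_1}. \tag{12}
$$

**Step 2 (upper bound).** If $\rho>1/2$, then (9) gives $F\le11/3\le1+6\rho$. Assume now that $\rho\le1/2$. All implied constants below are universal.

Fix a pair with $z=z_{ij}\ne0$, and put
$$
h=|z|/2\le\sqrt2,\qquad p=n_i\cdot\hat z,\qquad q=-n_j\cdot\hat z,\qquad c=n_i\cdot n_j.
$$
We have $p=z^\top Az/(2|z||Ay_i|)=h+O(\rho)$, and likewise $q=h+O(\rho)$. Since $|n_i-y_i|$ and $|n_j-y_j|$ are $O(\rho)$, we also have $c=1-2h^2+O(\rho)$. With $\Delta=u_i-u_j$, direct expansion gives
$$
\begin{aligned}
\|B_{ij}\|_F^2&=(r-1)\Delta^2+2u_iu_j(1-c^2),\\
|B_{ij}\hat z|^2&=\Delta^2-u_i^2p^2-u_j^2q^2+2u_iu_j(p^2+q^2+pqc).
\end{aligned}
$$
Here $1-c^2=4h^2-4h^4+O(\rho)$ and $p^2+q^2+pqc=3h^2-2h^4+O(\rho)$. The quartic terms cancel, leaving
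$$
\|B_{ij}\|_F^2-2|B_{ij}\hat z|^2\ge\big(r-3+\tfrac12|z|^2\big)\Delta^2-O(\rho)(u_i^2+u_j^2).
$$
This also holds when $z=0$, since the left side is then $(r-1)\Delta^2$. The right side of (7) equals $r-1-F+\rho$. Hence (6) and (7) give
$$
F\le2+O(\rho)-\tfrac12\sum_{i<j}w_{ij}|z_{ij}|^2(u_i-u_j)^2.
$$
By (6) and (11), the last sum equals $N\sum_i(u_i-\bar u)^2-\epsilon$, where $\bar u$ is the ordinary mean. By (12) and (4),
$$
N\sum_i(u_i-\bar u)^2\ge2a_1\sum_i\lambda_i(u_i-\bar u)^2\ge2a_1.
$$
Therefore $F\le1+O(\rho)+\epsilon/2$. Since $a_1\ge1/2$, we have $\epsilon/2\le\eta$, which proves the upper bound in (10).

**Step 3 (lower bound).** Let $Z=\Lambda-L$, which is positive semidefinite by (4). Its spherical counterpart appears in Dragnev and Musin (2019). If $y^k$ denotes the column $Ye_k$, then
$$
Z_{ij}=w_{ij}\quad(i\ne j),\qquad Z\mathbf 1=\Lambda\mathbf 1,\qquad Zy^k=(1-a_k)\Lambda y^k.
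$$
Fix $l\le r$, and put $f=y^l$, $m_l=\sum_i\lambda_if_i^2>0$ and $T=\sum_i\lambda_i$. Consider
$$
J=\sum_{i,j}Z_{ij}f_if_j\big(|y_i-y_j|^2+\epsilon\big).
$$
By (11) and $Z_{ii}\ge0$, we have $J\ge\sum_{i\ne j}f_if_j\ge-|f|^2$. Expanding the squared distance instead, with $\circ$ denoting the entrywise product, gives
$$
J=(1-a_l)\sum_i\lambda_if_i^2\big(2|y_i|^2+\epsilon\big)-2\sum_{k\le r}(f\circ y^k)^\top Z(f\circ y^k).
$$
Each quadratic form in the last sum is nonnegative. By Cauchy–Schwarz for $Z$, the form with $k=l$ is at least
$$
\frac{\big(\mathbf 1^\top Z(f\circ f)\big)^2}{\mathbf 1^\top Z\mathbf 1}=\frac{m_l^2}T.
$$
Thus $2m_l^2/T\le(2/a_1+\epsilon)(1-a_l)m_l+|f|^2$. By (12), $|f|^2\le(2/a_1+\epsilon)m_l/(N-1)$. Dividing by $m_l$ gives
$$
\frac{2m_l}T\le\Big(\frac2{a_1}+\epsilon\Big)\Big(1-a_l+\frac1{N-1}\Big).
$$
Sum over $l\le r$, using $\sum_lm_l=\sum_i\lambda_i|y_i|^2\ge T$. The result is
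$$
F+\frac r{N-1}\ge\frac{1-\rho}{1+\eta/2}\ge1-\rho-\frac\eta2.
$$
This is the lower bound in (10). ∎

### B.4 Proof of Proposition 3.4

Multiplying $w$ by a positive constant changes neither stability nor $\theta$. We may therefore rescale so that $a_1=1$ and $w(t)=(t+\epsilon)^{-q}$, where $q=\beta/2\ge1$ and $\epsilon=\eta\le1$. Put $p=\min(q,r)$. Let $G_t$ be the average of $(|z_{ij}|^2+\epsilon)^{-t}$ over pairs $i<j$.

**Step 1 (reduction to an energy).** We have
$$
\sum_i\lambda_i=\sum_iR_i\cdot y_i=\sum_{i<j}w_{ij}|z_{ij}|^2,\qquad\sum_iD_i=2\sum_{i<j}w_{ij}.
$$
Sum $D_i\le\theta\lambda_i$ over $i$ and apply the power mean inequality. This gives
$$
\frac2\theta+\epsilon\le\frac{G_{q-1}}{G_q}\le G_q^{-1/q}\le G_p^{-1/p}. \tag{13}
$$

**Step 2 (comparison with a sphere).** The points lie in the unit ball of $V$. Lifting $y_i$ to $(y_i,\sqrt{1-|y_i|^2})\in\mathbb S^r$ does not decrease distances.

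The kernel $(|x-x'|^2+\epsilon)^{-p}$ is a mixture of Gaussian kernels, so it is positive definite. The uniform measure on $\mathbb S^r$ has constant potential, and hence minimizes the energy of this kernel among probability measures on $\mathbb S^r$. Removing the diagonal terms gives
$$
G_p\ge I_p-\frac{\epsilon^{-p}}{N-1},\qquad I_p=\mathbb E(2+\epsilon-2X)^{-p}\ge5^{-p},
$$
where $X$ has density proportional to $(1-x^2)^{r/2-1}$ on $(-1,1)$.

For $0<\gamma<1$, the substitution $x\mapsto(x+\gamma)/(1+\gamma x)$ gives
$$
I_p=(1-\gamma^2)^{r/2}\,\mathbb E\big[(1+\gamma X)^{p-r}\ell(X)^{-p}\big],
$$
where $\ell(x)=2(1-\gamma)(1-x)+\epsilon(1+\gamma x)$. Since $p\le r$, the integrand is log-convex in $X$. By Jensen's inequality and $\mathbb EX=0$, its expectation is at least $\ell(0)^{-p}$. Combining this with (13),
$$
\frac2\theta+\epsilon\le(1+o(1))\,(2+\epsilon-2\gamma)\,(1-\gamma^2)^{-r/(2p)}. \tag{14}
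$$
Because $p\le d$, the term $o(1)$ tends to zero as $N\to\infty$ at a rate depending only on $d$ and $\eta$.

**Step 3 (choice of $\gamma$).** Suppose first that $q\ge r$, and take $\gamma=2/(2+\epsilon)$. The right side of (14) tends to $\sqrt{4\epsilon+\epsilon^2}$, which is less than $2\sqrt\epsilon+\epsilon$. For large $N$ we get $\theta>\epsilon^{-1/2}\ge a_d$. By (5), this forces $r=d$.

Suppose next that $q<r<d$, and take $\gamma=q/(2r)\in[\frac1{2d},\frac12]$. Then
$$
2+\epsilon-2\gamma\le(2+\epsilon)e^{-2\gamma/3},\qquad(1-\gamma^2)^{-1/(4\gamma)}\le e^{\gamma/3}.
$$
On this compact range of $\gamma$ we have $e^{-\gamma/3}<1-\gamma/4$. For large $N$, (14) therefore gives $2/\theta+\epsilon\le(2+\epsilon)(1-\gamma/4)$. By (5),
$$
1-\frac1{a_{r+1}}\ge1-\frac1\theta\ge\frac\gamma4=\frac\beta{16r}.
$$
This is the claimed bound. ∎

### B.5 Proofs of Corollaries 3.5 and 3.7

**Corollary 3.5.** By concavity of $x\mapsto1-K^{-x}$ on $[0,1]$,
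$$
H(m)=\sum_{j=0}^{m-2}\big(1-K^{-j/(d-1)}\big)\ge(1-K^{-1})\frac{(m-1)(m-2)}{2(d-1)}.
$$
Hence $r_*=O_K(\sqrt{\beta d})$, and Proposition 3.1 gives part 2. Part 3 follows from Proposition 3.4 and the bound $1-a_1/a_{r+1}\le r\log K/(d-1)$.

For part 1, we now know that $r=O_K(\sqrt d)$. Thus $r<d$ for large $d$, and both $\bar\rho$ and $r/(N-1)$ tend to zero. Moreover, $H(r)$ and $H(r+1)$ both equal $r^2\log K/(2d)+o(1)$. Proposition 3.3 shows that this quantity tends to 1. ∎

**Corollary 3.7.** The score $S(y)=|\Sigma^{-1/2}y|$ satisfies $|\nabla S|\ge1/\sigma_1$. The flow from $y$ to level $\tau$ therefore has length at most $\sigma_1|S(y)-\tau|$. Couple $X\sim P$ with the endpoint of its own flow. The random threshold is an independent copy of $S(X)$, so
$$
W_2^2(P,Q_0)\le2\sigma_1^2\operatorname{Var}S(X)\le2\sigma_1^2.
$$
The last step is the Gaussian Poincaré inequality for the norm of a standard normal vector.

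By Proposition 3.1, $Q$ is supported on $V_*$. Hence
$$
W_2^2(P,Q)\ge\mathbb E\operatorname{dist}(X,V_*)^2=\sum_{k>r_*}\sigma_k^2.
$$
For a geometric spectrum, $r_*=O_K(\sqrt d)$ and $\operatorname{tr}\Sigma\ge d\sigma_1^2/K$. This gives the final claim. ∎

### B.6 Proof of Proposition 3.6

The argument uses a pointwise second-order condition on the potential, in the spirit of Balagué et al. (2013).

**Step 1 (limit conditions).** Define
$$
U(x)=\tfrac12\int\log(|x-x'|^2+\epsilon)\,d\nu(x'),
$$
and define $U_N$ in the same way from the empirical measures. Since $\epsilon>0$, we have $U_N\to U$ in $C^2$ on compact sets. Let $n$ be the outer normal of $M$, and let $\mathrm{II}$ be its second fundamental form.

At a sample point, $\nabla U_N=R_i/N$ is normal to $M$. Varying that point alone shows that
$$
\nabla^2U_N-\frac{I}{N\epsilon}-(\nabla U_N\cdot n)\,\mathrm{II}\preceq0
$$
on the tangent space. Every $y\in\operatorname{supp}\nu$ is a limit of sample points. Hence, for some scalar $\ell$,
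$$
\nabla U(y)=\ell\,n(y),\qquad\mathcal H:=\nabla^2U(y)|_{T_yM}-\ell\,\mathrm{II}\preceq0.
$$

**Step 2 (water level).** Write $z=y-x'$ and $w=1/(|z|^2+\epsilon)$. Then $\nabla^2U(y)=D(I-\Gamma)$, where
$$
D=\int w\,d\nu>0,\qquad\Gamma=\frac2D\int w^2zz^\top d\nu\succeq0,\qquad\operatorname{tr}\Gamma\le2.
$$
Convexity gives $\ell=\int w\,z\cdot n(y)\,d\nu\ge0$. If $\ell=0$, the trace of $\mathcal H$ would give $d-1\le2$, contrary to $d\ge4$.

Put $\theta=D/\ell$. In a principal frame, the diagonal entries of $\mathcal H$ give $1-\kappa_k/\theta\le\Gamma_{kk}$. With $m=\#\{k:\kappa_k\le\theta\}$, we obtain
$$
\sum_{k\le m}(1-\kappa_k/\theta)\le2.
$$
If $m\ge1$ and $\kappa_m>0$, replacing $\theta$ by $\kappa_m$ does not increase the sum, so $m\le m(y)$. The same conclusion is immediate if $m=0$ or $\kappa_m=0$.

**Step 3 (dimension).** Write $M$ near $y$ as a graph over $T_yM$ in principal coordinates, and let $f$ be $U$ in these coordinates. Then $f$ is $C^2$, and its Hessian at the origin is $\mathcal H$. On the coordinates $k>m$,
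$$
\mathcal H\preceq D(I-\mathrm{II}/\theta)\prec0.
$$
By the implicit function theorem, the set $\{\partial_kf=0\text{ for all }k>m\}$ is, near the origin, a $C^1$ submanifold of dimension $m$. By Step 1, it contains the support of $\nu$ near $y$. ∎
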